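# Local search and the likelihood order of discrete DAG models

Claude

*Autonomous unpublished manuscript*

This paper asks how much freedom is left to a method of learning DAG models once it decides the moves between inclusion neighbours correctly. Any consistent test of conditional independence (CI) can decide such a move, so the likelihood seems to be only one tool among many. It is shown that these moves nevertheless determine the likelihood order. For a strictly positive discrete distribution, replacing one graph by another lowers the limiting log-likelihood iff, after finitely many discrete variables are adjoined, the replacement can be completed to a cycle by correctly decided moves.

As a consequence, at such a distribution a quality criterion must asymptotically follow every strict likelihood comparison, provided that it is score equivalent, locally consistent for all discrete distributions (including those with zeros) and unaffected by unconnected variables. Neither decomposability nor continuity is assumed.

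Section 1 formulates the main theorem. Section 2 characterizes entropy in terms of CI, and Sections 3 and 4 turn this characterization into a walk in the search space. Section 5 gives the consequences for learning.

## 1 Tests, criteria and cycles

Studený [13, Chapter 8] distinguishes learning by significance tests from learning by maximization of a quality criterion, and his standard imsets connect the two. Every move between inclusion neighbours corresponds to an elementary CI statement. For the maximized log-likelihood (MLL) criterion, the gain of the move is one half of the $G^2$-statistic for that statement. My question is the converse one: does the CI interpretation of the moves single out the likelihood?

Let $N$ be a finite set of nodes. Every $a\in N$ carries a random variable $\xi_a$, whose sample space is finite and has at least two elements. Let $P$ be the joint distribution, and let $\mathsf{DAGS}(N)$ be the class of acyclic directed graphs over $N$. Entropy is denoted by $H$ and mutual information by $I$. Put

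$$\ell_P(G)=\sum_{a\in N} I(\xi_a;\xi_{pa_G(a)})\qquad\text{for } G\in\mathsf{DAGS}(N).$$

For a sample $D$ of length $d$ from $P$, the ratio $\mathsf{MLL}(G,D)/d$ converges to $\ell_P(G)-\sum_a H(\xi_a)$. The order given by $\ell_P$ will therefore be called the *likelihood order*.

### Test moves

The following changes of a graph are the *test moves* for $P$.

- *Insertion* of an arrow $b\to a$, if $\xi_a\not\perp\!\!\!\perp\xi_b\mid\xi_{pa(a)}$ and the graph remains acyclic.
- *Removal* of an arrow $b\to a$, if $\xi_a\perp\!\!\!\perp\xi_b\mid\xi_{pa(a)\setminus b}$. Such an arrow is *superfluous*.
- *Legal reversal* of an arrow $b\to a$, if $pa(a)=pa(b)\cup\{b\}$. It leads to a Markov equivalent graph.

These are the moves of a search in the inclusion neighbourhood whose tests make no errors. A *cycle* is a closed walk in the space of graphs which contains at least one insertion. An insertion increases $\ell_P$ and the other two moves preserve it, so test moves alone never form a cycle.

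### Additional moves

The inclusion neighbourhood may have false local maxima when the data faithfulness assumption fails, and it is common to enlarge it [6, 10]. In general, an additional move compares two models of which neither is true and neither includes the other. No CI statement says which way it should go.

Fix $G,G'\in\mathsf{DAGS}(N)$. A *discrete extension* of $P$ is a distribution $P^*$ of finite-valued variables over a finite set $N^*\supseteq N$ whose marginal for $N$ is $P$. For $W\in\mathsf{DAGS}(N^*\setminus N)$, let $G+W$ be the disjoint union. A change of the form $G+W\mapsto G'+W$ is a *jump* from $G$ to $G'$.

**THEOREM 1** Let $P$ be a strictly positive discrete distribution over $N$ and $G,G'\in\mathsf{DAGS}(N)$. The following conditions are equivalent.

**(i)** $\ell_P(G)>\ell_P(G')$.

**(ii)** For some discrete extension $P^*$ of $P$, there is a cycle which consists of test moves for $P^*$ and jumps from $G$ to $G'$.

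The extension need not be strictly positive. Condition (i) compares two real numbers, while the moves in (ii) depend only on which CI statements hold.

### Earlier work

Chickering [2] and Chickering and Meek [3] based the correctness of greedy equivalence search on score equivalence and local consistency. Cowell [4] showed that tests based on conditional mutual information and logarithmic scores select the same model when the order of nodes is given. Shen et al. [14] ran the search with general measures of conditional dependence. These results say what suffices for the search, whereas Theorem 1 says what is necessary.

Mutual information has many axiomatic characterizations [1, 7, 15]. They begin with a numerical function of distributions and impose requirements on it, such as additivity or a data processing inequality. Li [8] showed that comparisons of entropies are definable in the first-order theory of independence. The closest result to Lemma 2.1 below that I know of is the description by Paszkiewicz and Sobieszek [12] of functions of partitions which are additive under independence. The cross-entropy term in (2.2) already occurs there.

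The idea of recovering an entropy from the absence of certain cycles comes from thermodynamics [9]. The use of the Hahn–Banach theorem for that purpose goes back to Feinberg and Lavine [5]. The use of auxiliary systems which are returned unchanged is familiar from the theory of catalysis [11].

## 2 Entropy and conditional independence

**CONVENTION 1** A *variable* is a finite-valued random variable on a fixed atomless probability space $(\Omega,\mathbb P)$. Variables which induce the same partition, up to null sets, are identified. The pair $(X,Y)$ is written $XY$, and $1$ is the constant variable.

Let $\mathcal V$ be the real vector space with one basis element $[X]$ for every non-constant variable. Put $[1]=0$ and

$$[X|Z]=[XZ]-[Z],\qquad \langle X,Y|Z\rangle=[XZ]+[YZ]-[XYZ]-[Z].$$

The *generators* are all vectors $\langle X,Y|Z\rangle$, and the vectors $-\langle X,Y|Z\rangle$ for which $X\perp\!\!\!\perp Y\mid Z$. Let $\mathcal K$ be the convex cone they span, and write $x\preceq y$ if $y-x\in\mathcal K$. Note that $[X|Z]=\langle X,X|Z\rangle\in\mathcal K$. Entropy extends to a linear function on $\mathcal V$ which is non-negative on $\mathcal K$.

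Given a variable $Z$ and positive integers $\boldsymbol n=(n_z)$, call $U$ *$\boldsymbol n$-uniform over $Z$* if, given $Z=z$, it is uniform on $\mathbb Z_{n_z}$. As the space is atomless, such a $U$ exists, and it can be chosen conditionally independent of any given variable given $Z$.

**OBSERVATION 2.1** Let $U$ be $\boldsymbol n$-uniform over $Z$, and let $X$ take at most $n_z$ values on each event $\{Z=z\}$. Then $[X|Z]\preceq[U|Z]$.

**Proof:** The argument is that of the one-time pad. Suppose first that $X\perp\!\!\!\perp U\mid Z$. On $\{Z=z\}$, code the values of $X$ in $\mathbb Z_{n_z}$ and put $W=X+U$. Then $X\perp\!\!\!\perp W\mid Z$ and $XWZ=UWZ$. Hence

$$[X|Z]+[W|Z]\preceq[XW|Z]=[UW|Z]\preceq[U|Z]+[W|Z].$$

In general, choose an $\boldsymbol n$-uniform $U'$ with $U'\perp\!\!\!\perp XU\mid Z$. The first case gives $[X|Z]\preceq[U'|Z]\preceq[U|Z]$. $\square$

**LEMMA 2.1** Every linear function $h:\mathcal V\to\mathbb R$ which is non-negative on $\mathcal K$ equals $cH$ for some $c\ge0$.

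It is not assumed that equally distributed variables have the same value of $h$.

**Proof:** **I.** *There is a finitely additive measure $\mu\geq 0$ such that*

$$h[U|Z]=\sum_z\mu(Z=z)\ln n_z\qquad\text{whenever $U$ is $\boldsymbol n$-uniform over $Z$.}\tag{2.1}$$

Indeed, by Observation 2.1 the left-hand side depends only on $Z$ and $\boldsymbol n$, and it is non-decreasing in $\boldsymbol n$. Taking two conditionally independent uniform variables shows that it turns coordinatewise products of the $\boldsymbol n$'s into sums.

A non-decreasing function $f$ on the positive integers with $f(mn)=f(m)+f(n)$ is a non-negative multiple of the logarithm, as is seen by comparing $m^j$ with powers of 2. This gives (2.1) with coefficients $\mu_Z(z)\ge0$.

Let $Z'$ refine $Z$ and choose $U\perp\!\!\!\perp Z'\mid Z$. Then $h[U|Z']=h[U|Z]$, so $\mu_Z(z)$ is the sum of the coefficients of the parts of $\{Z=z\}$. The coefficients therefore define a finitely additive measure. Put $c=\mu(\Omega)$.

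**II.** *If $X$ has rational probabilities, then*

$$h[X]=-\sum_x\mu(X=x)\ln\mathbb P(X=x).\tag{2.2}$$

Write $\mathbb P(X=x)=n_x/q$ and take $U$ to be $\boldsymbol n$-uniform over $X$. Then $XU$ is uniform on $q$ values, and (2.1) gives $c\ln q=h[X]+\sum_x\mu(X=x)\ln n_x$.

**III.** *One has $\mu=c\,\mathbb P$.*

Let $E$ have a rational probability $p\in(0,\frac12)$, and let $\chi_E$ be its indicator. Observation 2.1 gives $h[\chi_E]\le c\ln2$. By (2.2), this means

$$\mu(E)\le c\,g(p),\qquad\text{where } g(p)=\frac{\ln(2-2p)}{\ln((1-p)/p)}.$$

Here $g(p)\to0$ as $p\to0$, and $g(p)\to\frac12$ as $p\to\frac12$. Split an event of probability $\frac12$ into parts of probabilities $p$ and $\frac12-p$, and let $p\to0$. Its $\mu$-measure is thus at most $c/2$. The same holds for its complement, so it equals $c/2$.

Two disjoint events of equal probability can be completed to probability $\frac12$ by one event disjoint from both. Hence they have equal $\mu$-measure. Partitions into equiprobable parts now give $\mu(E)=c\,\mathbb P(E)$ when $\mathbb P(E)$ is rational, and monotonicity gives it in general.

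**IV.** Steps II and III prove the claim for variables with rational probabilities. Let $X$ be any variable with $m$ values. There is a variable $X'$ with $m$ values and rational probabilities which agrees with $X$ outside an event $E$ of arbitrarily small rational probability. By Observation 2.1 and (2.1),

$$0\le h[X|X']\le h[\chi_E]+h[X|X'\chi_E]\le cH(\chi_E)+c\,\mathbb P(E)\ln m .$$

The same bound holds for $h[X'|X]$. Thus $h[X']\to h[X]$ as $\mathbb P(E)\to0$, while $H(X')\to H(X)$. $\square$

**CONSEQUENCE 2.1** Let $T$ be a fair bit, and let $w\in\mathcal V$ have integer coefficients and satisfy $H(w)>0$. Then, for some integer $k\ge1$, the vector $kw-[T]$ is a finite sum of generators.

**Proof:** Let $X$ have at most $2^m$ values, and let $T_1,\dots,T_m$ be independent fair bits. Observation 2.1 gives

$$0\preceq[X]\preceq[T_1\dots T_m]\preceq\sum_i[T_i]\preceq m[T].$$

Hence $\rho(x)=\inf\{\gamma\in\mathbb R:\ x\preceq\gamma[T]\}$ is less than $\infty$ for every $x\in\mathcal V$. It is also at least $H(x)/\ln2$, and it is sublinear.

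By the Hahn–Banach theorem there is a linear $h\le\rho$ with $h(-w)=\rho(-w)$. For $x\in\mathcal K$ one has $\rho(-x)\le0$, so $h(x)\ge0$. Moreover, $\rho(\pm[T])\le\pm1$ gives $h[T]=1$. By Lemma 2.1, $h=H/\ln2$, and therefore $\rho(-w)<0$.

Thus $w-\gamma[T]\in\mathcal K$ for a rational $\gamma>0$. A rational vector in the cone spanned by finitely many integer vectors is a non-negative rational combination of them. Clear the denominators and note that $[T]$ is itself a generator. $\square$

## 3 Moving information by test moves

Consequence 2.1 is an identity in which true CI statements occur with both signs. A search is more restricted, because it may remove a superfluous arrow but may never insert one. To overcome this, the auxiliary nodes will share a common component which grows with time and makes the required insertions legitimate.

### 3.1 Clock

**CONVENTION 2** A *clock* is a variable $r$ uniform on $\{0,\dots,2^n-1\}$. Put $r_t=\min(r,t)$. A node with *content* $X$ and *time* $t$ is a node which carries the variable $Xr_t$. The nodes $a\in N$ have content $\xi_a$ and time 0.

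A *new node* is an isolated node whose time exceeds by one the greatest time used so far. Throughout this section the clock is independent of the collection of contents involved, and $n$ is so large that the times do not run out.

**OBSERVATION 3.1** An insertion of $b\to a$ which preserves acyclicity is a test move in each of the following cases:

- the contents of $a$ and $b$ are dependent given the contents of the parents of $a$;
- both $a$ and $b$ have positive times and are later than every parent of $a$.

A removal of $b\to a$ is a test move if both of the following conditions hold:

- the contents of $a$ and $b$ are independent given the contents of the other parents of $a$;
- one of $a,b$ has time 0, or another parent of $a$ is later than $b$.

**Proof:** Since the clock is independent of the contents, a CI statement holds for the nodes iff it holds both for their contents and for their clock components. The partitions induced by $r_t$ are strictly increasing in $t$. Hence $r_s\perp\!\!\!\perp r_t\mid r_u$ iff $\min(s,t)\le u$. $\square$

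### 3.2 Links

A *link* $e(X,Y)$ is a connected component of the graph which consists of two nodes with contents $X$ and $Y$ and distinct positive times. The direction of its arrow is immaterial, because its reversal is legal. A *diagonal* link is $e(X)=e(X,X)$. A *stock* is a finite collection of links, written as a sum.

The notation $\sigma\Rightarrow\tau$, called a *reaction*, means that test moves transform the stock $\sigma$ into the stock $\tau$, whatever the times of its nodes are. New nodes may be used, and all discarded nodes are left isolated. In each reaction below, the number of new nodes is bounded independently of $n$, and the number of links is preserved.

One more fact is used repeatedly. If three nodes are pairwise adjacent and have no parents outside the triple, then legal reversals put them into any order.

**LEMMA 3.1** The following reactions exist:

$$e(X,Y)\Rightarrow e(X',Y)\qquad\text{if } Y\perp\!\!\!\perp X\mid X',\tag{3.1}$$

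$$e(X)+e(Y)\Rightarrow e(X,Y)+e(XY)\qquad\text{and conversely,}\tag{3.2}$$

$$e(XYZ)+e(Z)\Rightarrow e(XZ)+e(YZ)\qquad\text{and conversely if } X\perp\!\!\!\perp Y\mid Z.\tag{3.3}$$

**Proof:** All insertions and removals are justified by Observation 3.1.

**I.** Consider (3.1). If the $Y$-node is the later one, direct the arrow towards it. Insert an arrow into it from a new node with content $X'$, and remove the old arrow. If the $Y$-node is the earlier one, first replace it in the same way by a new node with content $Y$.

Replacing a node of a link by a new node with the same content will be called *renewing* it.

**II.** Start with $e(X)+e(Y)$. Renew the earlier node of $e(X)$, and then the earlier node of $e(Y)$. The links are now $p\to x$ and $q\to y$, where $x$ is later than $p$ and $q$, and $y$ is later than $x$.

Insert $x\to y$. Take a new node $w$ with content $XY$. Insert $w\to y$ and remove $q\to y$; insert $w\to x$ and remove $p\to x$. Put the resulting triangle into the order $x,y,w$.

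Finally, insert an arrow into $w$ from a new node with content $XY$, and remove $x\to w$ and $y\to w$. This leaves $e(X,Y)+e(XY)$.

**III.** Start with $e(X,Y)+e(XY)$. Renew successively the $X$-node of the first link, the earlier node of the second link, and the $Y$-node of the first link. The links are now $x\to y$ and $w'\to w$, and the times increase along $w',x,w,y$.

Insert $x\to w$, then insert $y\to w$ and remove $w'\to w$. Put the triangle into the order $w,x,y$ and remove $x\to y$. Insert an arrow into $y$ from a new node with content $Y$, and remove $w\to y$. This leaves $e(Y)+e(XY,X)$, and (3.1) turns the second link into $e(X)$.

**IV.** By (3.1), $e(Z)\Rightarrow e(XZ,Z)\Rightarrow e(XZ,YZ)$. Both steps can be reversed if $X\perp\!\!\!\perp Y\mid Z$. Now (3.3) follows from (3.2) applied to $XZ$ and $YZ$. $\square$

The next lemma transfers the information held by a set of arrows into a link.

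**LEMMA 3.2** Let a node $a$ and its parents have time 0, with contents $A$ and, jointly, $B$. Let $Y$ be a variable such that $B$ is a function of $Y$ and $A\not\perp\!\!\!\perp Y\mid B$. Let $R,S$ be non-constant bits such that $R$, $S$ and $AY$ are mutually independent. Then test moves can remove all arrows into $a$ while turning a link $e(1)$ into $e(ARS,YRS)$. No other arrow is changed.

**Proof:** Take an isolated node $y$ with content $YR$ and time 0. Insert $y\to a$, remove the old arrows into $a$, and reverse $y\to a$.

By (3.1), turn $e(1)$ into a link $p\to c$, where $p$ has content $R\oplus S$ (the sum modulo 2) and the later node $c$ has content $S$. Insert $y\to c$. This is a test move because $S$ is a function of $R$ and $R\oplus S$, but not of $R\oplus S$ alone.

Take a new node $w$ with content $ARS$. Insert $w\to c$, which the times allow, and remove $p\to c$. Insert $w\to y$, which the common bit $R$ allows, and remove $a\to y$.

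Put the triangle into the order $y,c,w$. Remove $y\to c$, using $YR\perp\!\!\!\perp S$ and the fact that $y$ has time 0. Finally, insert an arrow into $w$ from a new node with content $YRS$, and remove $y\to w$ and $c\to w$.

The auxiliary nodes are attached to the rest of the graph only at $a$, so no directed cycle arises. $\square$

### 3.3 The jump as a reaction

For a stock $\sigma$, let $I(\sigma)$ be the sum of $I(X;Y)$ over its links $e(X,Y)$. If all its links are diagonal, let $[\sigma]\in\mathcal V$ be the sum of the vectors $[X]$. From now on, reactions may also use jumps, and the nodes of $N$ are isolated before and after each reaction.

**LEMMA 3.3** Let $P$ be strictly positive and $\ell_P(G)>\ell_P(G')$. Then there is a reaction $\sigma\Rightarrow\tau$ between stocks of equally many diagonal links such that $H([\sigma]-[\tau])>0$.

**Proof:** Fix $\varepsilon\in(0,1)$. To *erase* a value means to replace it by a blank symbol. All random choices below are independent of each other and of $\xi_N$. Lemma 3.2 is always used with bits $R,S$ which equal 1 with probability $\varepsilon$.

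Remove superfluous arrows from $G$ one by one until a graph $G_0$ without superfluous arrows remains. Then $\ell_P(G_0)=\ell_P(G)$.

**I.** *Building $G_0$.* Take a node $a$ with $B=pa_{G_0}(a)\ne\emptyset$ which has no parents yet. Define three variables:

- $U$ is $\xi_a$, erased with probability $\varepsilon$;
- $V$ is $\xi_B$, in which one uniformly chosen coordinate is erased with probability $\varepsilon$;
- $Z$ is $V$, erased with probability $1-\varepsilon$.

Start with a link $e(U,V)$, arranged as $u\to v$ with $v$ the later node. Since $\xi_a\not\perp\!\!\!\perp\xi_B$, one has $V\not\perp\!\!\!\perp\xi_a\mid U$ and $Z\not\perp\!\!\!\perp\xi_a$.

Insert $a\to v$. Take a new node $z$ with content $Z$ and insert $z\to v$. Remove $u\to v$, using $U\perp\!\!\!\perp VZ\mid\xi_a$. Insert $a\to z$ and put the triangle into the order $v,a,z$. Remove $a\to z$, using $Z\perp\!\!\!\perp\xi_a\mid V$.

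Now insert the arrows $b\to a$, $b\in B$, in any order. Each of these is a test move. Indeed, when the coordinate $b$ of $V$ is erased, the current parents of $a$ reveal exactly $\xi_{B\setminus b}$, and $b\to a$ is not superfluous in $G_0$. Finally remove $v\to a$, using $\xi_a\perp\!\!\!\perp V\mid\xi_B$.

The node $a$ has received its parents, and $e(U,V)$ has become $e(V,Z)$. As $\varepsilon\to0$, one has $I(U;V)\to I(\xi_a;\xi_B)$ and $I(V;Z)\to0$.

**II.** *Restoring the superfluous arrows.* Treat them in the reverse order of their removal. Let $b\to a$ be the next one and $C$ the current parent set of $a$, so that $\xi_a\perp\!\!\!\perp\xi_b\mid\xi_C$. Fix a configuration $x^\circ$ for $abC$ and an independent event $E$ of probability $\varepsilon$. Let $w$ be an isolated node of time 0 whose content $W$ is the indicator of $E\cap\{\xi_{abC}=x^\circ\}$.

By strict positivity, $W$ depends on each variable from $abC$ given any set of the others. So one can insert the arrows from $b$ and $C$ into $w$, and then $w\to a$. The graph remains acyclic because $bC\subseteq pa_G(a)$.

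Given $\xi_C=x^\circ_C$ and $W=0$, the table of $(\xi_a,\xi_b)$ is a positive matrix of rank one with a single entry multiplied by $1-\varepsilon$. It has rank two, and so $b\to a$ can be inserted. The reversal of $w\to a$ is now legal.

After this reversal, apply Lemma 3.2 to the node $w$ with $Y=\xi_{abC}W$. This isolates $w$ and turns a link $e(1)$ into a link of information $H(WRS)$, which tends to 0 with $\varepsilon$.

**III.** *The jump.* The graph over $N$ is now $G$, and it is not connected to any auxiliary node. Jump to $G'$.

For each $a$ with $B=pa_{G'}(a)\ne\emptyset$, apply Lemma 3.2 with $Y=\xi_BZ_a$, where $Z_a$ is $\xi_a$ erased with probability $1-\varepsilon$. The lemma applies because $\xi_a$ is not a function of $\xi_B$. Each application turns a link $e(1)$ into a link whose information tends to $I(\xi_a;\xi_B)$. At the end the nodes of $N$ are isolated.

**IV.** Steps I–III form a reaction $\sigma_0\Rightarrow\tau_0$ which preserves the number of links. As $\varepsilon\to0$, one has $I(\sigma_0)\to\ell_P(G)$ and $I(\tau_0)\to\ell_P(G')$. Fix $\varepsilon$ such that $I(\sigma_0)>I(\tau_0)$.

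By (3.2), produce each link $e(X,Y)$ of $\sigma_0$ beforehand from $e(X)+e(Y)$, with $e(XY)$ as a by-product. Afterwards, combine each link $e(X,Y)$ of $\tau_0$ with $e(XY)$ to get $e(X)+e(Y)$. The result is a reaction $\sigma\Rightarrow\tau$ between diagonal stocks with $H([\sigma]-[\tau])=I(\sigma_0)-I(\tau_0)$. $\square$

**CONSEQUENCE 3.1** Under the assumptions of Lemma 3.3, there are a fair bit $T$ and a stock $\omega$ of diagonal links such that

$$\omega+e(T)\Rightarrow\omega+e(1).\tag{3.4}$$

**Proof:** Apply Consequence 2.1 to $w=[\sigma]-[\tau]$. Perform $\sigma\Rightarrow\tau$ exactly $k$ times. For each generator in the sum, perform the corresponding reaction (3.3) or its converse, which changes the vector of the stock by that generator.

Let $\omega$ contain the inputs of all these reactions, so that each of them can be performed. The total change is $-kw+(kw-[T])=-[T]$. Since the number of links is preserved, the link $e(T)$ has been replaced by $e(1)$. $\square$

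## 4 Closing the walk

The reaction (3.4) destroys one bit of information. The walk is not yet closed, since the clock has advanced. However, a clock with $2^n$ times holds only $n$ bits, and the number of steps needed to destroy them is polynomial in $n$. Two clocks can therefore take turns in resetting each other.

**LEMMA 4.1** If (3.4) holds for a fair bit $T$ and a stock $\omega$ of diagonal links, then there is a cycle which consists of test moves and of the jumps used in (3.4).

**Proof:** Take two clocks $r,r'$ with $2^n$ values and two fair bits $R,S$. Let these four variables be independent of each other and of the collection of all contents used in (3.4). Let $\mathcal B$ consist of $R$, $S$ and the $2n$ binary digits of the clocks. Put

$$\kappa=\omega+\sum_{\beta\in\mathcal B}e(\beta\oplus T),\qquad \Sigma=\kappa+(p+1)\,e(1),$$

where $p$ is the number of links in $\kappa$. Each single content $X$ in $\Sigma$ is independent of $rr'RS$.

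I describe a *round*. It starts with the stock $\Sigma$ timed by $r$ and ends with the stock $\Sigma$ timed by $r'$. All other nodes are isolated at both ends. During the round the clock is $r'$. An old node, which carries $Xr_t$, is regarded as a node of time 0 with content $Xr_t$. Put $V=rRS$.

**I.** *Taking over an old link.* Its nodes carry $Xr_s$ and $Xr_t$ with $s<t$. Direct the arrow towards the latter and apply Lemma 3.2 to it with $Y=Xr$. This isolates both old nodes and turns a link $e(1)$ into $e(Xr_tRS,XV)$. By (3.1), the latter becomes $e(XV)$. If another link $e(1)$ is available, (3.3) gives

$$e(XV)+e(1)\Rightarrow e(X)+e(V).$$

All contents here are functions of $XV$, so they are jointly independent of $r'$.

**II.** *Destroying $e(V)$.* Suppose that $\kappa$ and a link $e(1)$, all timed by $r'$, are available. Let $V_j$ consist of the first $j$ of the $n+2$ bits of $V$, and let $\beta$ be the $j$-th bit. By (3.3),

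$$e(V_j)+e(1)\Rightarrow e(V_{j-1})+e(\beta),$$

$$e(\beta)+e(\beta\oplus T)\Rightarrow e(\beta T)+e(1)\Rightarrow e(T)+e(\beta\oplus T).$$

Then (3.4) turns $e(T)$ into $e(1)$. Repeating this for $j=n+2,\dots,1$ turns $e(V)$ into $e(1)$ and restores the other links. The contents involved are functions of $V$ and of the contents used in (3.4). They too are jointly independent of $r'$.

**III.** *The round.* Create $2p+1$ links $e(1)$, each by an insertion between two new nodes. Use $2p$ of them to take over the $p$ old links of $\kappa$, as in Step I. The new stock is then $\kappa+p\,e(V)+e(1)$, and Step II turns it into $\Sigma$.

There remain $p+1$ old links $e(1)$. For each of them, the first part of Step I turns one new link $e(1)$ into $e(V)$, and Step II turns it back. This completes the round.

**IV.** *Counting the times.* Since $p=O(n)$, the round consists of $O(n^2)$ reactions. Each of them uses a number of new nodes bounded independently of $n$. For large $n$, fewer than $2^n$ times are therefore needed.

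The times in the final stock do not depend on those in the initial stock, because all old nodes count as nodes of time 0. So the round ends with a fixed graph. The round with $r$ and $r'$ interchanged also ends with a fixed graph, and we choose the nodes of its links to be distinct from those of the first one. Each round leads from one of these two graphs to the other. Together they form a closed walk which uses finitely many nodes and contains insertions. $\square$

**Proof of Theorem 1:** If (i) holds, apply Consequence 3.1 and Lemma 4.1. Let $P^*$ be the joint distribution of the variables carried by all nodes used. Since the nodes of $N$ carry $\xi_N$, it is a discrete extension of $P$.

Conversely, test moves never decrease $\ell_{P^*}$, and insertions increase it. A jump changes it by $\ell_P(G')-\ell_P(G)$. If a cycle exists, this number must be negative. $\square$

## 5 Consequences for learning

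### 5.1 Quality criteria

Here a *quality criterion* is any real function $\mathcal Q(G,D)$ defined for every finite set of finite-valued variables, every acyclic directed graph over it and every database. It may depend on the order of the items in the database. Consider three requirements.

- *Score equivalence.* Markov equivalent graphs have equal values.
- *Local consistency* [2]. For every discrete distribution and every insertion or removal which is a test move for it, the probability that the move strictly increases $\mathcal Q$ tends to 1 with the length of the sample.
- *Separability.* Let $G,G'\in\mathsf{DAGS}(N)$, let $W$ be a graph over further variables, and let $D_N$ be the projection of $D$ onto $N$. Then $\mathcal Q(G+W,D)>\mathcal Q(G'+W,D)$ iff $\mathcal Q(G,D_N)>\mathcal Q(G',D_N)$.

Separability concerns only the sign of a difference, and only parts of the graph which are not connected to $N$.

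**THEOREM 2** Let $\mathcal Q$ be score equivalent, locally consistent and separable. Let $P$ be a strictly positive discrete distribution and $\ell_P(G)>\ell_P(G')$. Then, for a sample $D$ of length $d$ from $P$,

$$\Pr\{\mathcal Q(G,D)>\mathcal Q(G',D)\}\to1\qquad\text{as } d\to\infty.$$

**Proof:** Take $P^*$ and the cycle from Theorem 1, and regard $D$ as the projection of a sample from $P^*$. With probability tending to 1, all insertions and removals in the cycle strictly increase $\mathcal Q$. Legal reversals preserve it.

If, in addition, $\mathcal Q(G',D)\ge\mathcal Q(G,D)$, then by separability no jump decreases $\mathcal Q$. This is impossible along a closed walk which contains an insertion. $\square$

In particular, fix any class of graphs over $N$, such as the trees or the graphs with at most $k$ parents per node. At a strictly positive $P$, with probability tending to 1, every maximizer of $\mathcal Q$ in that class minimizes the relative entropy of $P$ with respect to the model. Section 8.1 of [13] notes that a measure of approximation has to be chosen when no considered model is true. Under the three requirements, that measure can only be relative entropy.

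**REMARK 5.1** The BIC criterion meets all three requirements. Zeros cause no difficulty, because the $G^2$-statistic of a true statement is bounded in probability. A non-decomposable example is $\mathsf{MLL}(G,D)-\sqrt d\,\sum_C k_C^2$, where $k_C$ is the number of arrows in the connected component $C$.

None of the requirements can be omitted from Theorem 2.

- The number of arrows is a criterion which violates only local consistency.
- Multiplying each local term of BIC by the number of values of its node violates only score equivalence.
- Take the number of arrows if BIC favours every possible insertion, and BIC otherwise. This criterion violates only separability.

Each of the three departs from the likelihood order for a suitable strictly positive $P$. $\triangle$

### 5.2 Searches based on tests

No criterion needs to be present at all. Consider a search which permits legal reversals, decides insertions and removals by arbitrary CI tests, and has a further rule which accepts or rejects the jump from $G$ to $G'$ on the basis of $D_N$.

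**CONSEQUENCE 5.1** Let the tests be consistent for all discrete distributions. Let $P$ be strictly positive and discrete, with $\ell_P(G)>\ell_P(G')$. Suppose that the probability of accepting the jump does not tend to 0 under $P$. Then, for some discrete extension of $P$, the probability that the accepted moves contain a cycle does not tend to 0.

**Proof:** The finitely many test moves in the cycle from Theorem 1 are all accepted with probability tending to 1. All its jumps rest on a single decision, made from $D_N$. $\square$

For example, consider replacing one isolated arrow by another whenever the latter has a greater Pearson statistic. For two nearly identical indicators of a rare event, this statistic divided by $d$ is close to 1, although their mutual information is close to 0. The rule prefers such a pair to a moderately correlated pair of fair bits, and so it admits a cycle.

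### 5.3 Data vectors

Recall the standard and elementary imsets

$$u_G=\delta_N-\delta_\emptyset+\sum_{a\in N}(\delta_{pa_G(a)}-\delta_{a\cup pa_G(a)}),\qquad u_{\langle a,b|C\rangle}=\delta_{abC}+\delta_C-\delta_{aC}-\delta_{bC}.$$

A regular criterion has the form $s(D)-\langle t_D,u_G\rangle$, where $t_D$ is the data vector [13, Lemma 8.7]. The next result says that the signs of the elementary products $\langle t,u_{\langle a,b|C\rangle}\rangle$ over $N^*$ already fix the order of models over $N$.

**CONSEQUENCE 5.2** Every strictly positive discrete $P$ over $N$ has a discrete extension $P^*$ with the following property. Let $t$ be any real function on the subsets of $N^*$ such that $\langle t,u_{\langle a,b|C\rangle}\rangle\le0$ iff $a\perp\!\!\!\perp b\mid C\ [P^*]$. Then, for all $G,G'\in\mathsf{DAGS}(N)$,

$$\ell_P(G)>\ell_P(G')\quad\Longrightarrow\quad\langle t,u_{G'}-u_G\rangle>0 .$$

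**Proof:** Join the extensions given by Theorem 1 for the finitely many relevant pairs, making them conditionally independent given $\xi_N$.

A removal adds the respective elementary imset to the standard imset, and an insertion subtracts it. A legal reversal changes nothing, and a jump adds $u_{G'}-u_G$. A cycle with $k\ge1$ jumps thus gives

$$k\,(u_{G'}-u_G)=\sum_{\text{insertions}}u_{\langle a,b|C\rangle}-\sum_{\text{removals}}u_{\langle a,b|C\rangle}.$$

The product of $t$ with the right-hand side is positive. $\square$

### 5.4 Infinite sample spaces

For finite sample spaces, a cycle needs a jump. In general it does not.

**CONSEQUENCE 5.3** There is a distribution of finitely many real random variables for which test moves alone form a cycle. No score equivalent criterion is locally consistent for this distribution.

**Proof:** The proofs of Observation 3.1 and Lemmas 3.1, 3.2 and 4.1 do not use the finiteness of the contents. Let $U,U'$ be uniform on the group $\mathbb Z_2^{\mathbb N}$ and let $T$ be a fair bit, all three independent. Let $X\in\mathbb Z_2^{\mathbb N}$ be $U$ with $T$ prefixed. Then (3.3) gives

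$$e(U)+e(T)\Rightarrow e(X)+e(1),$$

$$e(X)+e(X+U')\Rightarrow e(XU')+e(1)\Rightarrow e(U')+e(X+U'),$$

$$e(U')+e(U+U')\Rightarrow e(UU')+e(1)\Rightarrow e(U)+e(U+U').$$

This is (3.4), without jumps, for $\omega=e(U)+e(X+U')+e(U+U')$. Apply Lemma 4.1 and code each variable by a real number. The second claim follows as in Theorem 2. $\square$

**REMARK 5.2** The results have three limits.

- The auxiliary variables are functionally dependent. I have not proved that $P^*$ can be chosen strictly positive, so Theorem 2 requires local consistency also for distributions with zeros.
- The proof gives no bound on the number of auxiliary variables or on the sizes of their sample spaces.
- A cycle among the accepted moves shows that they do not ascend any criterion. A particular rule for choosing among those moves may still avoid the cycle. $\triangle$
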